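# A Counting Proof of Posterior Consistency for Spatial Disease Clustering

Claude

*Autonomous unpublished manuscript*

SUMMARY. Gangnon and Clayton (2000) showed that the posterior in their Poisson–gamma model for disease clustering concentrates on the correct cluster models with the fewest components, and they found its limit. In their setting, the cells and priors are fixed, components are connected, the true rates and limiting population shares are positive, and some smallest correct model has positive prior probability. We give a short proof of the full theorem under the same assumptions. After conditioning on component totals, a superfluous component is excluded by counting: the model spreads its total over order $n$ values, while the total typically falls among order $\sqrt n$ values. The argument needs no Stirling or Laplace expansion, no likelihood maximization, and no limit law for likelihood ratios. It rests on one lemma, which, together with Stirling's formula, also gives their Bayes factor expansion with a corrected constant.

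KEY WORDS: Bayes factor; Disease clustering; Model selection; Poisson; Posterior consistency; Sufficiency.

## 1. Introduction

A Bayesian analysis of disease clustering compares many partitions of a study region. As the population at risk grows, one hopes that the posterior will discard both the partitions that pool unequal rates and those that have needless boundaries. Gangnon and Clayton (2000) proved this for their model. Their main asymptotic result, Theorem 2, gives the limit of the whole posterior.

Their proof uses five lemmas and a preliminary theorem. Stirling's formula and a comparison with the saturated model express the Bayes factor through a maximized likelihood ratio (their Theorem 1). Incorrect models are then excluded by maximizing the limiting log likelihood. Models that are correct but too large are excluded by the limit theory of likelihood ratio tests for nested hypotheses.

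General treatments follow a similar plan. Schwarz (1978), Haughton (1988), and Dawid (2011) expand the marginal likelihood, and Pisano, Naiman, and Priebe (2021) do so for conjugate exponential families. Chib and Kuffner (2016) split the Bayes factor into ratios of likelihoods, priors, and posteriors. For nested models, this plan requires a local approximation of the posterior, to produce a factor $n^{-1/2}$ per parameter. It also requires a separate argument that the likelihood ratio cannot offset that factor. Recent consistency theorems for spatial partitions (Bhattacharyya and Sang, 2026; Huang, Peng, and Sang, 2026) let the number of spatial units grow, a regime not considered here.

In this paper, we replace both requirements by a count of the lattice points in a box. Besides the law of large numbers and Chebyshev's inequality, the consistency proof uses two limits from calculus. For $a>0$ and integers $y\to\infty$,

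$$\Gamma(y+a)/y!\sim y^{a-1},\qquad (y!)^{1/y}\sim y/e. \tag{1}$$

The first is Euler's limit formula for the gamma function. The second holds because the ratio of consecutive terms of $y^y/y!$ tends to $e$.

The individual devices are classical. Przyborowski and Wilenski (1940) compared Poisson counts by conditioning on their total. The closest precursor is Jeffreys (1961, Section 5.15), whose Bayes factor for two Poisson rates is a binomial probability multiplied by the number of ways to split the total. Marginal likelihoods are factored through sufficient statistics by Robert, Marin, and Pillai (2011), among others. The counting bound is standard in source coding (Han, 2003, Chapter 1), and our bound for incorrect models uses the method of Chernoff (1952). Our contribution is to combine these devices into a proof that bypasses likelihood asymptotics.

Section 2 sets out the model. Section 3 proves both theorems, numbered as in Gangnon and Clayton (2000). Section 4 works through an example with two cells, and Section 5 discusses the scope of the argument.

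## 2. Statistical Model

The study region consists of $N$ fixed cells with a fixed adjacency relation. Cell $i$ has population $n_i$, and the case counts $O_i\sim\text{Poisson}(r_in_i)$ are independent. Write $\mathbf O=(O_1,\dots,O_N)$ and $n=\sum_i n_i$. All limits are taken as $n\to\infty$. We assume that $n_i/n\to\pi_i>0$ and $r_i>0$ for every $i$. Then, with probability one,

$$O_i/n_i\to r_i,\qquad i=1,\dots,N. \tag{2}$$

If cases accumulate as the population grows, this is the strong law of large numbers. For integer $n$, it holds however the counts for different $n$ are related, by the Borel–Cantelli lemma and $\mathrm E(O_i-r_in_i)^4=O(n^2)$. Every almost sure statement below holds on the event (2).

A cluster model $\mathbf c=(c_1,\dots,c_N)$ is a partition of the cells into $|\mathbf c|$ components, one of which is designated the background. Cell $i$ lies in component $c_i$. The background has label 0, and the other components are labeled in order of first appearance.

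Under $\mathbf c$, the cells of component $j$ share one rate. These rates are independent a priori, with fixed gamma densities

$$g_j(x)=\frac{b_j^{a_j}}{\Gamma(a_j)}\,x^{a_j-1}e^{-b_jx},$$

where $(a_j,b_j)=(a,b)$ for $j\ge1$. Integrating out the rates gives the marginal likelihood $p(\mathbf O\mid\mathbf c)$.

Let $T_j^{\mathbf c}$, $n_j^{\mathbf c}$, and $\pi_j^{\mathbf c}$ be the sums of $O_i$, $n_i$, and $\pi_i$ over component $j$, and let $\mathbf T^{\mathbf c}$ be the vector of the totals $T_j^{\mathbf c}$. On the event (2), the pooled rates converge:

$$\hat\lambda_j^{\mathbf c}=\frac{T_j^{\mathbf c}}{n_j^{\mathbf c}}\;\longrightarrow\;\lambda_j^{\mathbf c}=\frac1{\pi_j^{\mathbf c}}\sum_{i:\,c_i=j}\pi_ir_i .$$

We write $G_{\mathbf c}=\prod_j g_j(\lambda_j^{\mathbf c})$, which is positive.

### 2.1 *Valid Cluster Models*

Let $\mathcal C$ be the finite set of models whose components, including the background, are connected. A model is *valid* if $r_i=\lambda^{\mathbf c}_{c_i}$ for all $i$, that is, if the true rate is constant on each component. Let $\mathcal V\subseteq\mathcal C$ be the set of valid models. Those with the fewest components are *minimal* and form the set $\mathcal M$.

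Call a maximal connected set of cells with a common true rate a *zone*, and let $d$ be the number of zones. Every component of a model in $\mathcal V$ lies inside a zone, and the partition into zones is itself valid. Hence every model in $\mathcal V$ subdivides the zones, and $\mathcal M$ consists of the partition into zones with its $d$ choices of background.

The prior $p(\mathbf c)$ on $\mathcal C$ is fixed and is positive for at least one member of $\mathcal M$. This condition is implicit in the original theorem, whose limit is otherwise undefined.

### 2.2 *Conditioning on Component Totals*

Given their total, independent Poisson counts with a common rate are multinomial, with probabilities proportional to the populations. So for any rates that are constant on the components of $\mathbf c$, the conditional probability of $\mathbf O$ given $\mathbf T^{\mathbf c}$ is

$$m_{\mathbf c}(\mathbf O)=\prod_j\Bigg\{T_j^{\mathbf c}!\prod_{i:\,c_i=j}\frac{(n_i/n_j^{\mathbf c})^{O_i}}{O_i!}\Bigg\}, \tag{3}$$

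which does not involve the rates. Averaging over the prior gives, for every $\mathbf c$,

$$p(\mathbf O\mid\mathbf c)=p(\mathbf T^{\mathbf c}\mid\mathbf c)\,m_{\mathbf c}(\mathbf O). \tag{4}$$

Let $f$ and $f_{\mathbf c}$ be the true probability mass functions of $\mathbf O$ and $\mathbf T^{\mathbf c}$. When $\mathbf c$ is valid, the same factorization holds at the true rates:

$$f(\mathbf O)=f_{\mathbf c}(\mathbf T^{\mathbf c})\,m_{\mathbf c}(\mathbf O). \tag{5}$$

## 3. Asymptotic Results

### 3.1 *The Marginal Likelihood*

We begin with the expansion of the Bayes factor. The consistency proof in Section 3.2 uses only Lemma 1 from this subsection.

THEOREM 1: *Under the assumptions of Section 2, any two cluster models $\mathbf c$ and $\mathbf c'$ satisfy, with probability one,*

$$\frac{p(\mathbf O\mid\mathbf c)}{p(\mathbf O\mid\mathbf c')}\sim\left(\frac{2\pi}{n}\right)^{(|\mathbf c|-|\mathbf c'|)/2}\cdot\prod_{i=1}^N\left(\frac{\hat\lambda^{\mathbf c}_{c_i}}{\hat\lambda^{\mathbf c'}_{c'_i}}\right)^{O_i}\cdot\frac{G_{\mathbf c}\prod_j(\lambda_j^{\mathbf c}/\pi_j^{\mathbf c})^{1/2}}{G_{\mathbf c'}\prod_j(\lambda_j^{\mathbf c'}/\pi_j^{\mathbf c'})^{1/2}}.$$

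The formula printed by Gangnon and Clayton has $(\lambda_j\pi_j)^{-1/2}$ in place of $(\lambda_j/\pi_j)^{1/2}$. This slip changes only a constant factor and does not affect their Theorem 2. Section 4 checks the constant in an example.

Both theorems come from the following lemma, which says that predicting each component total costs a factor of order $1/n$.

LEMMA 1: *Let $w_{\mathbf c}=G_{\mathbf c}/\prod_j\pi_j^{\mathbf c}$. On the event (2), every cluster model satisfies*

$$p(\mathbf O\mid\mathbf c)\sim w_{\mathbf c}\,n^{-|\mathbf c|}\,m_{\mathbf c}(\mathbf O).$$

*Proof.* Consider a component with total $y$, population $\nu$, and gamma$(a,b)$ prior density $g$, where $y/\nu\to\lambda>0$. By the first limit in (1), the marginal probability of its total is

$$\int_0^\infty\frac{e^{-\nu x}(\nu x)^y}{y!}\,g(x)\,dx=\frac1\nu\cdot\frac{b^a}{\Gamma(a)}\cdot\frac{\Gamma(y+a)}{y!\,\nu^{a-1}}\cdot\Big(1+\frac b\nu\Big)^{-y-a}\sim\frac{g(\lambda)}{\nu}. \tag{6}$$

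The totals are independent under $\mathbf c$. Multiply (6) over the components, use $n_j^{\mathbf c}\sim n\pi_j^{\mathbf c}$, and substitute in (4). ∎

*Proof of Theorem 1.* Omit the superscript $\mathbf c$. By Stirling's formula, $T_j!\sim(2\pi n\pi_j\lambda_j)^{1/2}(T_j/e)^{T_j}$. Inserting this in (3) and applying Lemma 1 gives

$$p(\mathbf O\mid\mathbf c)\sim G_{\mathbf c}\prod_j\left(\frac{2\pi\lambda_j}{n\pi_j}\right)^{1/2}\cdot\prod_i\hat\lambda_{c_i}^{\,O_i}\cdot\prod_i\frac{(n_i/e)^{O_i}}{O_i!}.$$

The last product is common to all models and cancels from the ratio. ∎

### 3.2 *The Posterior*

We now turn to the main theorem.

THEOREM 2: *Under the assumptions of Section 2, the posterior on $\mathcal C$ has the following limits.*

(i) *For $\mathbf c\in\mathcal C\setminus\mathcal V$, with probability one, $p(\mathbf c\mid\mathbf O)\to0$ exponentially fast in $n$.*

(ii) *For $\mathbf c\in\mathcal V\setminus\mathcal M$, $p(\mathbf c\mid\mathbf O)=O_p(n^{-(|\mathbf c|-d)/2})$. In particular, $p(\mathbf c\mid\mathbf O)\to0$ in probability.*

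(iii) *For $\mathbf c\in\mathcal M$,*

$$p(\mathbf c\mid\mathbf O)\to\frac{p(\mathbf c)\,G_{\mathbf c}}{\sum_{\mathbf c'\in\mathcal M}p(\mathbf c')\,G_{\mathbf c'}}\quad\textit{in probability.}$$

*Proof.* Fix $\mathbf c^*\in\mathcal M$ with $p(\mathbf c^*)>0$. Write $\mathbf T^*=\mathbf T^{\mathbf c^*}$ for the zone totals, and put $B_{\mathbf c}=p(\mathbf O\mid\mathbf c)/p(\mathbf O\mid\mathbf c^*)$. Then

$$p(\mathbf c\mid\mathbf O)=\frac{p(\mathbf c)B_{\mathbf c}}{\sum_{\mathbf c'\in\mathcal C}p(\mathbf c')B_{\mathbf c'}}\le\frac{B_{\mathbf c}}{p(\mathbf c^*)}, \tag{7}$$

so for (i) and (ii) it suffices to bound $B_{\mathbf c}$.

(i) Some component of $\mathbf c$ contains cells $i$ and $l$ with $r_i>r_l$. For $0<\theta<1$, put $u=1+\theta n_l/n$ and $v=1-\theta n_i/n$. If the two cells share any rate $x$, then $u^{O_i}v^{O_l}$ has mean

$$\exp\{xn_i(u-1)+xn_l(v-1)\}=1.$$

Hence $\sum_{\mathbf o}p(\mathbf o\mid\mathbf c)\,u^{o_i}v^{o_l}=1$, and each term of this sum is at most 1. On the event (2), it follows that

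$$\begin{aligned}\limsup\frac1n\log p(\mathbf O\mid\mathbf c)&\le-\pi_ir_i\log(1+\theta\pi_l)-\pi_lr_l\log(1-\theta\pi_i)\\&=-\theta\,\pi_i\pi_l(r_i-r_l)+O(\theta^2).\end{aligned}$$

This is negative for small $\theta$, so the numerator of $B_{\mathbf c}$ decays exponentially.

For the denominator, (5) gives $f(\mathbf O)\le m_{\mathbf c^*}(\mathbf O)\le1$. Each factor of $f(\mathbf O)$ has the form $e^{-\mu}\mu^y/y!$, with $y\sim\mu$ of order $n$. Its $y$th root, $e^{-\mu/y}\mu/(y!)^{1/y}$, tends to 1 by (1). Thus $f(\mathbf O)=e^{o(n)}$, and Lemma 1 gives $p(\mathbf O\mid\mathbf c^*)=e^{o(n)}$. This proves (i).

(ii) Let $s=|\mathbf c|-d\ge1$. Omit one component of $\mathbf c$ from each zone, and let $\mathbf U$ list the totals of the other $s$ components. Then $\mathbf T^{\mathbf c}$ and $(\mathbf T^*,\mathbf U)$ determine each other. Let $q(\mathbf u\mid\mathbf t)=\Pr(\mathbf U=\mathbf u\mid\mathbf T^*=\mathbf t)$ under the true rates, and put $Q=q(\mathbf U\mid\mathbf T^*)$. Applying (5) to both models gives

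$$\frac{m_{\mathbf c^*}(\mathbf O)}{m_{\mathbf c}(\mathbf O)}=\frac{f_{\mathbf c}(\mathbf T^{\mathbf c})}{f_{\mathbf c^*}(\mathbf T^*)}=Q .$$

So, by Lemma 1, with probability one,

$$B_{\mathbf c}\sim\frac{w_{\mathbf c}}{w_{\mathbf c^*}}\cdot\frac1{n^sQ}. \tag{8}$$

We bound $Q$ from below by counting. For $K\ge1$, let $S$ be the set of integer vectors within $K\sqrt n$ of $\mathrm E\,\mathbf U$ in every coordinate. It has at most $(3K\sqrt n)^s$ points. Whatever the value of $\mathbf t$, the points of $S$ with $q(\mathbf u\mid\mathbf t)\le\epsilon n^{-s/2}$ therefore have total conditional probability at most $\epsilon(3K)^s$.

Each coordinate of $\mathbf U$ has variance at most $n\max_ir_i$, so Chebyshev's inequality gives

$$\Pr(Q\le\epsilon n^{-s/2})\le\Pr(\mathbf U\notin S)+\epsilon(3K)^s\le\frac{s\max_ir_i}{K^2}+\epsilon(3K)^s.$$

Taking $K$ large and then $\epsilon$ small makes this arbitrarily small, uniformly in $n$. Hence $1/Q=O_p(n^{s/2})$, and (8) gives $B_{\mathbf c}=O_p(n^{-s/2})$.

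(iii) The models in $\mathcal M$ share one partition, so they have the same $|\mathbf c|$, $m_{\mathbf c}$, and $\prod_j\pi_j^{\mathbf c}$. For these models, Lemma 1 gives $B_{\mathbf c}\to G_{\mathbf c}/G_{\mathbf c^*}$ with probability one. For all other models, we have shown that $B_{\mathbf c}\to0$ in probability. Substituting these limits in the finite sum in (7) completes the proof. ∎

## 4. Example: Two Cells

Take two adjacent cells, each with population $\nu$ and true rate $\lambda$, and let every prior density be $e^{-x}$. Put $T=O_1+O_2$. The minimal valid model is $\mathbf c^*=(0,0)$, and $\mathbf c=(0,1)$ has one superfluous component. Here $Q=\binom{T}{O_1}2^{-T}$, and direct integration gives

$$p(\mathbf O\mid\mathbf c)=\frac{\nu^T}{(\nu+1)^{T+2}},\qquad p(\mathbf O\mid\mathbf c^*)=\frac{(2\nu)^T}{(2\nu+1)^{T+1}}\,Q,\qquad B_{\mathbf c}\sim\frac{2e^{-\lambda}}{\nu Q},$$

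in agreement with (8). The larger model regards all $T+1$ splits of the total as equally likely. The smaller model puts most of its probability on order $\sqrt\nu$ splits, and the observed split is usually among them. This accounts for the rate $\nu^{-1/2}$ in Theorem 2(ii).

The example also checks the constant in Theorem 1. With $R=\prod_{i=1}^2(2O_i/T)^{O_i}$, Stirling's formula gives $1/Q\sim(\pi\lambda\nu)^{1/2}R$. Therefore

$$B_{\mathbf c}\sim2e^{-\lambda}(\pi\lambda/\nu)^{1/2}R,$$

as Theorem 1 states. The originally printed formula gives this quantity divided by $\lambda$.

## 5. Conclusions

Conditioning on component totals reduces the comparison of a valid model with a minimal one to a single conditional probability $Q$. The usual route splits $1/Q$ into a power of $n$ and a maximized likelihood ratio, and then needs distribution theory to control the ratio. Left whole, $Q$ can be bounded by counting. This recovers the rate that Gangnon and Clayton obtained for superfluous components. For invalid models, the direct argument gives exponential decay without seeking the best exponent, which can be read from Theorem 1.

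Conjugacy is used only in (6). For any density $g$, the integral there equals $\nu^{-1}\mathrm E\,g(X)$ with $X\sim\text{gamma}(y+1,\nu)$. The mean of $X$ tends to $\lambda$ and its variance tends to 0, so $\mathrm E\,g(X)\to g(\lambda)$ when $g$ is bounded and continuous. This is the argument behind the Post–Widder inversion formula (Feller, 1971, Chapter VII). Both theorems therefore also hold when the gamma priors are replaced by fixed densities that are bounded, continuous, and positive on $(0,\infty)$.
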